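\documentclass{amsart}

\newtheorem{theorem}{\indent Theorem}
\newtheorem{lemma}{\indent Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title[A short proof of the SLLN for $L$-statistics]
{A Short Proof of the Strong Law of Large Numbers for $L$-statistics with Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of Baklanov's strong law for $L$-statistics of
stationary ergodic or $\varphi$-mixing observations. The kernel is
approximated by step functions, for which the law reduces to the
convergence of finitely many frequencies. Neither auxiliary uniform
variables nor the Glivenko--Cantelli theorem are needed. In the
$\varphi$-mixing case we also remove the assumption on the mixing rate.
\end{abstract}

\maketitle

\section{Introduction}
Suppose that each of the random variables $X_1,X_2,\dots$ has
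distribution function $F$, and write $X_{n:1}\le\dots\le X_{n:n}$ for
the first $n$ of them in increasing order. A Borel function $h$ (the
{\it kernel}) and real numbers $c_{ni}$ (the {\it weights}) define the
$L$-statistic
\begin{equation}\label{L}
L_n=\frac1n\sum_{i=1}^n c_{ni}h(X_{n:i}).
\end{equation}

Our purpose is to simplify the proof of the strong law of large numbers
(SLLN) for \eqref{L}. For independent observations, van Zwet
\cite{zwet} obtained such a law under integrability conditions alone.
Stationary ergodic observations were treated by Aaronson et al.\
\cite{aaronson} and by Gilat and Helmers \cite{gilat}, who pointed out
that van Zwet's result carries over to them. The version considered here
is that of Baklanov \cite{bakl}. It allows non-monotone kernels and
weights that have no limit, and it covers stationary ergodic sequences
as well as non-stationary $\varphi$-mixing sequences with a logarithmic
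mixing rate. For $h(x)=x$ and $\alpha$-mixing data, Z\"ahle \cite{zahle}
derives a related law from a weighted Glivenko--Cantelli theorem.

The proofs for general kernels in \cite{zwet} and \cite{bakl} work with a
uniformly distributed sample and rest on the Glivenko--Cantelli theorem
for its quantile function. They pass from continuous functions to
measurable ones by the theorems of Lusin and Vitali, or by density in
$L_p$. If $F$ has atoms, the uniform sample has to be built by additional
randomization, and it has to inherit ergodicity or mixing.

We keep two ingredients of those proofs, H\"older's inequality and
approximation of the kernel, but we approximate by {\it step functions
on the original line}. For the indicator of $(-\infty,x]$ there is almost
nothing to prove: along the ordered sample it gives a block of ones
followed by a block of zeros, and the proportion of ones tends to $F(x)$.
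The same observation underlies the classical fact that two quantile
functions have the same $L_1$-distance as their distribution functions.
Here it makes the uniform sample, the Glivenko--Cantelli theorem and its
transfer to quantiles all unnecessary.

In the mixing case, \cite{bakl} quotes the SLLN for ordinary averages
from \cite{linlu}. We prove that law too, by an elementary argument which
needs no mixing rate.

\section{Notations and Results}
\subsection{Assumptions and notations}
Let $F_n$ be the empirical distribution function of $X_1,\dots,X_n$. For
$0<t<1$ put $Q(t)=\inf\{x:F(x)\ge t\}$, and define $Q_n$ from $F_n$ in the
same way. By right continuity,
\begin{equation}\label{inv}
Q(t)\le x\iff t\le F(x),\qquad Q_n(t)\le x\iff t\le F_n(x).
\end{equation}
In particular, $Q$ has distribution function $F$ under Lebesgue measure.
On $((i-1)/n,i/n]$ we have $Q_n=X_{n:i}$, and there we set $c_n=c_{ni}$.
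With $H=h\circ Q$, the statistic and its centering are
$$
L_n=\int_0^1c_n(t)h(Q_n(t))\,dt,\qquad \mu_n=\int_0^1c_n(t)H(t)\,dt.
$$
We write $\|\cdot\|_p$ for the norm of $L_p(0,1)$. The two alternative
hypotheses of \cite{bakl} are as follows.\vspace{2mm}

(i) $H$ extends to a continuous function on $[0,1]$, and
$\sup_n\|c_n\|_1<\infty$.

(ii) $\E|h(X_1)|^p<\infty$ and $\sup_n\|c_n\|_q<\infty$, where
$1\le p<\infty$, $1/p+1/q=1$.\vspace{2mm}

\noindent Under (i) we put $p=\infty$ and $q=1$.

\subsection{SLLN for stationary ergodic sequences}
The first result is Theorem~1 of \cite{bakl}.

\begin{theorem}\label{T1}
If $\{X_n\}$ is strictly stationary and ergodic, then each of the
conditions {\rm(i)} and {\rm(ii)} implies
\begin{equation}\label{main}
L_n-\mu_n\to0\quad\mbox{a.s.}
\end{equation}
\end{theorem}

\textsc{Remark.} Apart from the common distribution, the proof uses only
one property of the sequence:
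\begin{equation}\label{slln}
\frac1n\sum_{i=1}^nf(X_i)\to\E f(X_1)\quad\mbox{a.s. for each Borel $f$ with }
\E|f(X_1)|<\infty.
\end{equation}
For stationary ergodic sequences, \eqref{slln} is Birkhoff's theorem.

\subsection{SLLN for $\varphi$-mixing sequences}
Let $\varphi(d)$ be the supremum of $|\Prob(B\mid A)-\Prob(B)|$ over all
$k\ge1$, all $A\in\sigma(X_1,\dots,X_k)$ with $\Prob(A)>0$, and all
$B\in\sigma(X_i,\ i\ge k+d)$. By {\it $\varphi$-mixing} we mean that
$\varphi(d)\to0$. Stationarity is not assumed.

\begin{theorem}\label{T2}
If $\{X_n\}$ is identically distributed and $\varphi$-mixing, then each
of the conditions {\rm(i)} and {\rm(ii)} implies \eqref{main}.
\end{theorem}

Theorem~2 of \cite{bakl} is this statement under the additional
hypothesis $\sum_n\varphi^{1/2}(2^n)<\infty$. By the Remark, all that
Theorem~\ref{T2} requires is the following lemma.

\begin{lemma}\label{L1}
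Every identically distributed $\varphi$-mixing sequence satisfies
\eqref{slln}.
\end{lemma}

Under the additional hypothesis, Lemma~\ref{L1} is the result that
\cite{bakl} takes from \cite[p.~200]{linlu}. With the same citation,
Section~3.1 alone therefore proves both theorems of \cite{bakl}.
Section~3.2 serves to dispense with the citation and with the rate. We
do not know a reference for Lemma~\ref{L1} as stated.

\section{Proofs}
\subsection{Proof of Theorem \ref{T1}}
Put $D_n(f)=\|f\circ Q_n-f\circ Q\|_p$. H\"older's inequality gives
$|L_n-\mu_n|\le\|c_n\|_qD_n(h)$, so it suffices to show that
$D_n(h)\to0$ a.s.

Consider a step function
$g=a+\sum_{j=1}^{m-1}a_j\ind_{(-\infty,x_j]}$, and let $I_{nj}$ be the
closed interval with endpoints $F(x_j)$ and $F_n(x_j)$. By \eqref{inv},
\begin{equation}\label{step}
|g\circ Q_n-g\circ Q|\le\sum_j|a_j|\ind_{I_{nj}},
\end{equation}
and by \eqref{slln} the length of each $I_{nj}$ tends to zero a.s.
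The remainder $f=h-g$ satisfies, almost surely,
\begin{align*}
\|f\circ Q_n\|_p^p&=\frac1n\sum_{i=1}^n|f(X_i)|^p\to\|f\circ Q\|_p^p
&&\mbox{if }p<\infty,\\
\|f\circ Q_n\|_\infty&=\max_{i\le n}|f(X_i)|\le\|f\circ Q\|_\infty
&&\mbox{if }p=\infty.
\end{align*}
Hence, by the triangle inequality,
\begin{equation}\label{tri}
\limsup_nD_n(h)\le\limsup_nD_n(g)+2\|H-g\circ Q\|_p\quad\mbox{a.s.}
\end{equation}

{\it Case} (ii). Since $p<\infty$, \eqref{step} gives $D_n(g)\to0$ a.s.
The last norm in \eqref{tri} is the distance from $h$ to $g$ in
$L_p(dF)$. It can be made arbitrarily small, because step functions are
dense in that space. This settles case (ii).

{\it Case} (i). Given $\varepsilon>0$, choose $m\ge2$ such that
$|H(s)-H(t)|\le\varepsilon$ whenever $|s-t|\le1/m$. Put $t_j=j/m$ and take
$$
a=H(1),\qquad x_j=Q(t_j),\qquad a_j=H(t_j)-H(t_{j+1})\qquad(1\le j<m).
$$
Then $|a_j|\le\varepsilon$, and
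\begin{equation}\label{loc}
t_j\le F(x_j)\le t_{j+1}\quad\mbox{whenever }a_j\ne0.
\end{equation}
Indeed, the first inequality holds by \eqref{inv}. If the second fails,
\eqref{inv} gives $Q(t_{j+1})=Q(t_j)$, so that $a_j=0$.

By \eqref{loc}, for $t_k<t<t_{k+1}$ the sum
$g(Q(t))=a+\sum_ja_j\ind\{t\le F(x_j)\}$ telescopes to $H(t_k)$ or to
$H(t_{k+1})$. Thus $\|H-g\circ Q\|_\infty\le\varepsilon$. Again by
\eqref{loc}, as soon as all the $I_{nj}$ are shorter than $1/m$, no point
lies in more than three of those with $a_j\ne0$, and then \eqref{step}
gives $D_n(g)\le3\varepsilon$. So \eqref{tri} yields
$\limsup_nD_n(h)\le5\varepsilon$ a.s., which settles case (i).\qed

\subsection{Proof of Theorem \ref{T2}}
We have to prove Lemma~\ref{L1}. Bounded functions will be handled by
splitting the indices into arithmetic progressions and centering by
conditional expectations, a device of Blum, Hanson and Koopmans
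\cite{bhk}. The next lemma controls the unbounded part. Its proof
restarts the sequence at stopping times, in the spirit of the
Hoffmann-J{\o}rgensen inequality and of Peligrad's $\varphi$-mixing version
of it \cite{pel}. The use of positivity to pass from a geometric
subsequence to all $n$ is as in Etemadi \cite{etem}.

\begin{lemma}\label{L2}
Let $\{Z_i\}$ be a sequence of nonnegative, integrable, identically
distributed random variables whose first mixing coefficient is at most
$1/4$. Then
$$
\limsup_n\frac1n\sum_{i=1}^nZ_i\le24\,\E Z_1\quad\mbox{a.s.}
$$
\end{lemma}

\textsc{Proof} of Lemma~\ref{L2}.
Let $N_n(y)=\#\{i\le n:Z_i>y\}$ and $\pi=\Prob(Z_1>y)$. We first show that
\begin{equation}\label{count}
\Prob\bigl(N_n(y)>6n\pi+u\bigr)\le2n\pi\,2^{-u},\qquad u\ge0.
\end{equation}
We may assume $\pi>0$. Let $\tau_r$ be the $r$th index $i$ with $Z_i>y$
(or $\infty$ if there is none), and put
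$b_r=\E\bigl(e^{-4\pi\tau_r}\ind\{\tau_1\le n\}\bigr)$. Clearly
$b_1\le n\pi$.

The event $A=\{\tau_1\le n,\ \tau_r=k\}$ is determined by
$Z_1,\dots,Z_k$. On $A$, the inequality $4\pi(\tau_{r+1}-k)\le v$ means
that one of the $\lfloor v/(4\pi)\rfloor$ variables following $Z_k$
exceeds $y$. The latter event has probability at most $v/4$, and hence
conditional probability at most $(v+1)/4$ given $A$, if $\Prob(A)>0$.
Therefore
$$
\E\bigl(e^{-4\pi(\tau_{r+1}-k)}\bigm|A\bigr)
\le\int_0^\infty e^{-v}\,\frac{v+1}4\,dv=\frac12.
$$
Multiplying by $e^{-4\pi k}\Prob(A)$ and summing over $k$, we get
$b_{r+1}\le b_r/2$. So for every integer $r\ge0$,
$$
\Prob(N_n(y)>r)=\Prob(\tau_{r+1}\le n)\le e^{4n\pi}b_{r+1}
\le n\pi\,e^{4n\pi}2^{-r}.
$$
Since $e^4<2^6$, the choice $r=\lfloor6n\pi+u\rfloor$ gives \eqref{count}.

Now put $\pi_j=\Prob(Z_1>2^j)$ and $S=\sum_{j\ge0}2^j\pi_j$. We have
\begin{equation}\label{dyadic}
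z-1\le\sum_{j\ge0}2^j\ind\{z>2^j\}\le2z,\qquad z\ge0,
\end{equation}
so $S\le2\E Z_1$. Apply \eqref{count} with $n=2^k$, $y=2^j$ and
$u=2(k-j)$ for all pairs $0\le j\le k$. The right-hand sides add up to
$$
2\sum_{j\ge0}2^j\pi_j\sum_{k\ge j}2^{j-k}=4S<\infty.
$$
By the Borel--Cantelli lemma, almost surely, for all large $k$,
$$
N_{2^k}(2^j)\le6\cdot2^k\pi_j+2(k-j),\qquad 0\le j\le k.
$$
As $2^k\pi_k\to0$, the case $j=k$ shows that eventually none of
$Z_1,\dots,Z_{2^k}$ exceeds $2^k$. For such $k$, \eqref{dyadic} gives
$$
2^{-k}\sum_{i\le2^k}Z_i\le1+\sum_{j=0}^{k-1}2^{j-k}N_{2^k}(2^j)
\le1+6S+2\sum_{l\ge1}l2^{-l}\le5+12\E Z_1.
$$
Rounding $n$ up to a power of two, we obtain
$\limsup_nn^{-1}\sum_{i\le n}Z_i\le10+24\E Z_1$ a.s. To remove the
constant $10$, apply this to $\{KZ_i\}$, divide by $K$, and let
$K\to\infty$ through the integers.\qed

\medskip
\textsc{Proof} of Lemma~\ref{L1}.
We may assume $f\ge0$. Split $\{f(X_i)\}$ into $d$ subsequences according
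to the residue of $i$ modulo $d$. Each has first mixing coefficient at
most $\varphi(d)$. If the averages of every subsequence have all their
limit points in a given closed interval, then so do the averages
$A_n(f)=n^{-1}\sum_{i\le n}f(X_i)$.

First let $f\le M$. Let $\{Z_i\}$ be one of the subsequences, and put
$e_i=\E(Z_i\mid Z_1,\dots,Z_{i-1})$. Integrating the mixing inequality
for the events $\{Z_i>y\}$ over $0\le y\le M$ gives
$|e_i-\E Z_1|\le M\varphi(d)$ a.s. The martingale
$\sum_{i\le n}(Z_i-e_i)/i$ is bounded in $L_2$, so it converges a.s., and
Kronecker's lemma gives $n^{-1}\sum_{i\le n}(Z_i-e_i)\to0$ a.s. Hence
$$
\limsup_n|A_n(f)-\E f(X_1)|\le M\varphi(d)\quad\mbox{a.s.}
$$
Letting $d\to\infty$ proves \eqref{slln} for bounded $f$.

In general, write $f=\min(f,M)+(f-M)^+$ and fix $d$ with
$\varphi(d)\le1/4$. Apply the bounded case to the first term, and
Lemma~\ref{L2} to the $d$ subsequences of the second. Almost surely,
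\begin{align*}
\E\min(f(X_1),M)&\le\liminf_nA_n(f)\le\limsup_nA_n(f)\\
&\le\E f(X_1)+24\,\E(f(X_1)-M)^+.
\end{align*}
Letting $M\to\infty$ through the integers proves Lemma~\ref{L1}.\qed

\medskip
With \eqref{slln} established, Section~3.1 applies without change and
gives Theorem~\ref{T2}.

\end{document}
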